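\documentclass{sig-alternate}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{Adaptive Routing in $H$-Hop Cooperative Cognitive Radio Networks: A $\min\{H,\sqrt{\log N}\}/\epsilon$ Buffer Law up to Logarithms of $H/\epsilon$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberofauthors{1}
\maketitle

\begin{abstract}
This paper studies the relay buffer needed in a cooperative Cognitive Radio Network (CRN), where $N$ secondary users (SUs) forward the traffic of a primary user (PU) over routes of at most $H$ hops. The conflict graph is static but arbitrary, and sources are backlogged. Xue and Ekici showed that buffers of size $O(N/\epsilon)$ suffice to come within $\epsilon$ of capacity. We require the SU rates to be met exactly and allow the PU rate to drop by $\epsilon$. For small $\epsilon$, $H\ge4$ and $N\ge\epsilon^{-12}$, the optimal worst-case buffer size is $\min\{H,\sqrt{\log N}\}/\epsilon$, up to a factor $O(\log^3(H/\epsilon))$. It is $\Theta(H/\epsilon)$ if, in addition, $\log N\ge H^2$. The lower bound applies to every policy, and the upper bound uses precomputed frames. For the same range of $N$ and $\epsilon$ and unrestricted route lengths, we also construct networks with no SU demand in which every stable policy has average PU delay $\Omega(N\sqrt{\log N}/\epsilon)$.
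\end{abstract}

\section{Introduction}
In a cooperative CRN, SUs earn access to a licensed band by relaying PU packets. Each relay must store the packets that it cannot forward at once, and this storage determines both the memory cost of cooperation and the PU delay. Xue and Ekici \cite{XE} gave a cross-layer algorithm with adaptive routing that guarantees a PU rate and nearly maximizes the SU utility. With slack $\epsilon$ in the rates, it uses buffers of size $O(N/\epsilon)$ and has PU delay $O(N^2/\epsilon)$. We ask how far any policy can improve these orders.

Back-pressure scheduling \cite{TE}\cite{GNT} was adapted to finite buffers in \cite{GLS}\cite{LMS}, also with buffer sizes that grow polynomially with the network. In \cite{SN}, the loss decays exponentially in the buffer size, but under a sharpness condition on the dual problem and with constants that depend on the network. For a single line of independent servers, the buffer need not grow with the length of the line \cite{Martin}. Space bounds under adversarial arrivals are studied in \cite{MPR}, and the effect of schedule order on deadlines along fixed routes in \cite{JM}. The obstacle to low delay in \cite{STT} is computational. We are not aware of an earlier lower bound in the model of \cite{XE} that applies to all policies and grows with $N$ at fixed $\epsilon$, or of an upper bound that is sublogarithmic in $N$ for networks with polylogarithmically many hops.

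Our contributions are the following, where the lower bounds assume that $\epsilon$ is small and $N\ge\epsilon^{-12}$: (1) When SU rates must be met exactly and $H\ge4$, every policy needs buffers of size $\Omega(\min\{H,\sqrt{\log N}\}/\epsilon)$ in the worst case. (2) Buffers of size $O(\min\{H,\sqrt{\log N}\log^3(H/\epsilon)\}/\epsilon)$ always suffice. Thus the exponent $1/2$ of $\log N$ is exact when $\epsilon$ is fixed and $H$ is polylogarithmic in $N$ and at least $\sqrt{\log N}$. (3) If routes may be long, the bound $\Omega(\sqrt{\log N}/\epsilon)$ holds even for the average backlog per relay, and even with slack in every rate as in \cite{XE}. Hence the delay $O(N^2/\epsilon)$ cannot be improved to $O(N/\epsilon)$.

Section 2 sets up the model. Section 3 constructs the networks for the lower bounds, and Section 4 presents the policies that give the upper bounds. Section 5 lists what remains open.

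\section{Network Model}
In this section, we recall the inelastic model of \cite{XE} and then define the buffer requirement.

\subsection{Network Elements and Constraints}
The network has a PU source $s_P$, a PU destination $d_P$, a set $\mathcal S$ of at most $N$ relays, and a set $\mathcal L$ of directed PU links. Each relay $l$ also has a one-hop SU link to a receiver of its own. The \emph{depth} is the largest number of links on a simple path from $s_P$ to $d_P$. It is at most $N+1$.

A fixed conflict graph is given on the PU and SU links. Links that share a node always conflict, and other conflicts are arbitrary. In each slot, a policy schedules a conflict-free set of links, each of which carries at most one packet. All sources are backlogged. Relay $v$ keeps one PU queue, whose backlog after slot $t$ is $U_v(t)$. Queues start empty and packets are not dropped. A policy may be centralized and randomized, and its computation is not limited. It has \emph{buffer size} $q$ if $U_v(t)\le q$ for all relays $v$ and all $t$.

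\subsection{Capacity Region and Buffer Requirement}
Let $a$ be a PU rate and $\mathbf r=(r_l)_{l\in\mathcal S}$ a vector of SU rates. As usual \cite{GNT}, $(a,\mathbf r)$ lies in the capacity region $\Lambda$ if there is a random conflict-free schedule with two properties. First, the SU link of each $l$ appears with probability at least $r_l$. Second, the probabilities of the PU links, taken as capacities, support a flow of value $a$ from $s_P$ to $d_P$. To \emph{thin} a random schedule is to delete links from it at random, which lowers their probabilities to any desired values.

A policy \emph{attains} $(a,\mathbf r)$ if, for each flow, the lower limit of the expected number of delivered packets per slot is at least the given rate. We define $q^*(N,H,\epsilon)$ as the least $q$ such that, in every network with at most $N$ relays and depth at most $H$,
\[
(a+\epsilon,\mathbf r)\in\Lambda\ \Longrightarrow\
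\begin{array}{l}\text{some policy of buffer size $q$}\\ \text{attains }(a,\mathbf r).\end{array}
\]
Slack is given only to the PU, whereas \cite{XE} gives slack $\epsilon$ to every rate. Upper bounds on $q^*$ therefore apply to the benchmark of \cite{XE}, for any increasing SU utilities. Theorem 2 gives a lower bound for that benchmark as well.

Throughout, we write $[z]_m\triangleq\max\{-m,\min\{z,m\}\}$. All implied constants are absolute.

\section{Lower Bounds for the CRN}
We first introduce the building block of our networks. The lower bounds are stated in Subsection 3.2.

\subsection{Cubes and Bundles}
Let $b\ge1$ be an integer and $D\triangleq16b^2$. A \emph{cube} consists of relays $(h,x)$ with $0\le h\le2b$ and $x\in\{-1,1\}^D$. There is a link from $(h-1,x)$ to $(h,x')$ whenever $x$ and $x'$ differ in exactly one coordinate. Relays with $0<h<2b$ are called \emph{inner}, and they will have no other PU links.

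The \emph{bundle} $(k,\sigma)$ consists of the links that change coordinate $k$ from $\sigma$ to $-\sigma$. It has $b2^D$ links. It is a matching, since its tails and heads differ in coordinate $k$.

The next proposition shows that an imbalance between opposite bundles must be paid for by idle links or by backlog.

\begin{proposition}
Suppose that during some period each link of bundle $(k,\sigma)$ carries at most $O_{k,\sigma}$ packets. Let $U$ and $U'$ be the backlogs before and after the period, and let $g_k\triangleq O_{k,1}-O_{k,-1}$. Then the number $F$ of transmissions in the cube satisfies
\[
F\le b2^D\Big(\sum_{k,\sigma}O_{k,\sigma}-\frac1{43}\sum_k|g_k|\Big)+b\sum_{v\ \mathrm{inner}}(U_v+U'_v).
\]
\end{proposition}
\begin{proof}
Choose $\theta_k\in\{-1,1\}$ with $\theta_kg_k=|g_k|$, and put
\[
z(x)\triangleq\frac12\sum_k\theta_kx_k,\qquad m_h\triangleq\min\{h,2b-h\}.
\]
Let $y(h,x)\triangleq[z(x)]_{m_h}$. Then $|y|\le b$, and $y$ vanishes on the first and last layers. Write $\nabla_ey$ for the value of $y$ at the head of link $e$ minus its value at the tail. Along a link, $z$ and $m_h$ each change by one, so $|\nabla_ey|\le1$.

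Let $F_e$ be the number of packets on $e$, and $O_e$ its bound. Since $1+\nabla_ey\ge0$,
\begin{equation}\label{eq:test}
\sum_eF_e(1+\nabla_ey)\le\sum_eO_e(1+\nabla_ey).
\end{equation}
By conservation of packets,
\[
\sum_eF_e\nabla_ey=\sum_{v\ \mathrm{inner}}y_v(U'_v-U_v)\ge-b\sum_{v\ \mathrm{inner}}(U_v+U'_v).
\]
At an inner relay $(h,x)$, the incoming bounds minus the outgoing bounds sum to $-\sum_kx_kg_k$. With $x$ uniform, it follows that
\[
\sum_eO_e\nabla_ey=-2^D\sum_k|g_k|\sum_h\E\{y(h,x)\theta_kx_k\}.
\]
By symmetry in $k$, the last expectation equals $2\E\{yz\}/D$. We have $\E z^2=4b^2$ and $\E z^4\le3(\E z^2)^2$, so the Paley--Zygmund inequality gives $\Pb\{|z|\ge b\}\ge3/16$. Since $yz\ge0$ and $m_h\le b$, we get $\E\{yz\}\ge3bm_h/16$. Finally, $\sum_hm_h=b^2$, so the sum over $h$ is at least $3b/128\ge b/43$. Substitution into (\ref{eq:test}) completes the proof.
\end{proof}

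\subsection{Main Lower Bounds}
There are absolute constants $c,\epsilon_0>0$ for which the following two theorems hold.

\begin{theorem}
Let $0<\epsilon\le\epsilon_0$, $N\ge\epsilon^{-12}$ and $H\ge4$. Then
\[
q^*(N,H,\epsilon)\ge\frac c\epsilon\min\{H,\sqrt{\ln N}\}.
\]
\end{theorem}

\begin{theorem}
Let $0<\epsilon\le\epsilon_0$ and $N\ge\epsilon^{-12}$. There is a network with at most $N$ relays such that $(\frac14-\epsilon,(\frac12)_{l\in\mathcal S})\in\Lambda$, and every policy that attains $(\frac14-2\epsilon,\mathbf0)$ satisfies
\[
\limsup_{t\to\infty}\frac1t\sum_{\tau=1}^t\E\Big\{\sum_{v\in\mathcal S}U_v(\tau)\Big\}\ge\frac{cN\sqrt{\ln N}}\epsilon.
\]
\end{theorem}

\emph{Remark 1 (Delay)}: The PU rate is at most one. By Little's law, every stable policy in Theorem 2 has average delay at least $cN\sqrt{\ln N}/\epsilon$. Its buffer size is at least $c\sqrt{\ln N}/\epsilon$. Both conclusions hold even if the policy gives the SUs no service.

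\emph{Remark 2 (Role of the SUs)}: The network for Theorem 1 is shallow, and its proof uses the requirement that SU rates be met exactly. The network for Theorem 2 needs no SU demand, but it is deep. Neither conflict graph is claimed to be geometric.

\emph{Remark 3 (Origin of the Square Root)}: A relay sees the imbalances of $D$ pairs of bundles, with signs given by its address $x$. All sign patterns occur, so a typical relay sees about $\sqrt D$ times the imbalance of one pair. A cube has $2^{O(D)}$ relays and depth $O(\sqrt D)$, which explains both terms of the minimum.

We prove the two theorems in the next subsection.

\subsection{Proof of Theorems 1 and 2}
The links are reliable, so a policy could keep one cube perfectly balanced. We prevent this by tying many cubes to a common choice.

A \emph{module} is a set of $G$ cubes, with $K\triangleq2DG$ bundles in total. Links in different bundles of one module are declared to conflict. Set
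\[
L\triangleq\lfloor(1720\epsilon)^{-2}\rfloor,\quad T\triangleq KL,\quad m\triangleq T^2,\quad n\triangleq T^3.
\]
We use $n$ modules and an alphabet of $m$ \emph{letters}. In module $j$, letter $i$ selects one bundle $\beta_j(i)$. Given a word of $T$ letters, count how often each bundle is selected, and let $\Gamma_j$ be the sum of $|g_k|$ over all coordinates of all cubes in module $j$. The following lemma is in the spirit of Kashin's embedding of $\ell_2$ into $\ell_1$ \cite{Kashin}.

\begin{lemma}
For small enough $\epsilon_0$, there are maps $\beta_j$ such that:
(a) each bundle is selected by at least $(1-4\epsilon)m/K$ letters;
(b) every word of length $T$ has $\frac1n\sum_j\Gamma_j\ge T/(4\sqrt L)$.
\end{lemma}
\begin{proof}
Choose all $\beta_j(i)$ independently and uniformly. By the Chernoff bound, (a) fails with probability at most $T^4\exp(-8\epsilon^2LT)$.

Fix a word in which letter $i$ occurs $n_i$ times. Each $g_k$ has the form $\sum_in_i\zeta_i$, where the $\zeta_i$ are independent, equal $1$ or $-1$ with probability $1/K$ each, and are zero otherwise. By Jensen's inequality, replacing $n_i\zeta_i$ with a sum of $n_i$ independent copies cannot increase $\E|g_k|$. Thus $\E|g_k|\ge\E|Z|$, where $Z$ is a sum of $T$ independent copies. We have $\E Z^2=2L$ and $\E Z^4\le4(2L)^2$. H\"older's inequality gives
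\[
\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt{2L}/2.
\]
There are $K/2$ pairs of bundles, so $\E\Gamma_j\ge T/(3\sqrt L)$. The $\Gamma_j$ are independent and lie in $[0,T]$. By Hoeffding's inequality and a union bound over words, (b) fails with probability at most $T^{2T}\exp(-n/(72L))$.

As $\epsilon\to0$, $T$ tends to infinity and $\epsilon^2L$ is bounded below. Both failure probabilities therefore tend to zero, uniformly in $D$ and $G$.
\end{proof}

\textbf{1) Selector Links}:
Both networks contain \emph{selector links}, each marked with a letter. Selector links conflict with each other. A selector marked $i$ also conflicts with every cube link outside the bundles $\beta_j(i)$. A slot is \emph{free} if no selector is scheduled.

Consider a period in which cube links are used only within a given set of $T$ slots, of which $T_0$ are free. Each of these slots permits one bundle per module; in a free slot, take the bundle used, or any bundle if none is used. Replacing the free slots by a fixed letter changes each $\Gamma_j$ by at most $2T_0$.

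Let $\bar F$ be the mean number of cube transmissions per module. Let $\bar U$ and $\bar U'$ be the mean backlog per inner relay before and after the period. A module has at most $2bG2^D$ inner relays, and $2bG=T/(16bL)$. Since $1/(172\sqrt L)\ge10\epsilon$, Proposition 1 and Lemma 1 yield, on every sample path,
\begin{equation}\label{eq:window}
\frac{\bar F}{b2^D}\le(1-10\epsilon)T+\frac{T_0}{21}+\frac{T(\bar U+\bar U')}{16bL}.
\end{equation}

\textbf{2) Junctions}:
The blocks of each network are connected through \emph{junctions}, which include $s_P$ and $d_P$. A junction has a star of links from all exit relays of the blocks before it, and a star of links to all entry relays of the blocks after it. Star links conflict only with links that share a node with them.

These stars never limit an evenly spread flow of value at most $1/4$. To see this, thin the block links so that they carry exactly that flow. Let each junction independently choose one of its at most two stars and a uniform link in it, and schedule that link if its other endpoint is idle. That endpoint has only one star link, and it is idle with probability at least $3/4$. Each star thus supports an evenly spread flow of value $3/8$.

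In both networks, $G\le2^{D+1}$ and $b\le\sqrt{\log_2N}/16$. The cubes and junctions use at most $nG(2b+2)2^D$ relays, and the selectors use at most $9m$. The total is at most $2^{7D}L^3\le N^{7/16}\epsilon^{-6}\le N$. We take $\epsilon_0$ small enough that $b=1$ is allowed, and put $a\triangleq\frac14-2\epsilon$.

\textbf{3) The Shallow Network}:
Take $G=1$ and
\[
b=\big\lfloor\min\{(H-2)/2,\ \sqrt{\log_2N}/16\}\big\rfloor.
\]
Place the $n$ cubes in parallel between $s_P$ and $d_P$. The depth is $2b+2\le H$. Add relays $0,1,\dots,m$ that have no PU links. For $i\ge1$, the SU link of relay $i$ is the selector marked $i$. The SU link of relay $0$ conflicts with all selectors and all cube links. With $\kappa\triangleq1/(n2^{D+1})$, demand $r_0=1-\kappa$, $r_i=\kappa/m$ for $1\le i\le m$, and zero for the other SUs.

Schedule SU link $0$ with probability $1-\kappa$. Otherwise, choose a uniform letter and schedule its selector and its bundles. By Lemma 1(a), the cubes then support a flow of value
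\[
nD2^D\cdot\frac{(1-4\epsilon)\kappa}{2D}=\frac14-\epsilon.
\]
Hence $(a+\epsilon,\mathbf r)\in\Lambda$.

Now let a policy of buffer size $q$ attain $(a,\mathbf r)$. Cube links can be used only when SU link $0$ is off, which happens in an expected fraction at most $\kappa+o(1)$ of the slots. Because the SU demands sum to one, the free slots among these form an expected fraction $o(1)$. Each delivered packet needs $2b$ cube transmissions, so the left side of (\ref{eq:window}) must accumulate at expected rate at least $2a/(n2^D)=4a\kappa$.

Divide the slots in which SU link $0$ is off into successive groups of $T$, and sum (\ref{eq:window}) over the groups. In the limit,
\[
1-8\epsilon=4a\le1-10\epsilon+\frac q{8bL}.
\]
Thus $q\ge16bL\epsilon=\Omega(b/\epsilon)$, which proves Theorem 1.

\textbf{4) The Deep Network}:
Take $G=2^{D+1}$ and $b=\lfloor\sqrt{\log_2N}/16\rfloor$. Repeat the whole family of $n$ modules, with the same maps $\beta_j$, as often as the limit of $N$ relays allows. Then (\ref{eq:window}) still holds, and there are $\Omega(N)$ inner relays. Add four \emph{stages}, each consisting of $m$ node-disjoint PU links marked $1,\dots,m$. These $4m$ links are the selectors. Connect all cubes and stages in series through junctions. SU links conflict only with links that share a node with them.

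Choose a uniform letter and a uniform stage, and schedule the corresponding selector and bundles. Each stage then supports flow $1/4$, and each cube supports flow $D2^D(1-4\epsilon)/K=\frac14-\epsilon$. After all PU links are thinned to this flow, each relay is idle with probability at least $1/2$, and can then use its SU link. This gives the stated point of $\Lambda$.

Let a policy attain $(a,\mathbf0)$. Each delivered packet crosses four selectors, so the expected fraction of free slots is at most $1-4a+o(1)=8\epsilon+o(1)$. It also makes $2bG$ transmissions in each module, so the left side of (\ref{eq:window}) accumulates at expected rate at least $2Ga/2^D=4a$.

Let $\bar U_\infty$ be the upper limit of the time-average expected backlog per inner relay. Averaging (\ref{eq:window}) over all windows of $T$ consecutive slots gives
\[
1-8\epsilon\le1-10\epsilon+\frac{8\epsilon}{21}+\frac{\bar U_\infty}{8bL}.
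\]
Hence $\bar U_\infty\ge8bL\epsilon=\Omega(\sqrt{\ln N}/\epsilon)$, which proves Theorem 2.

\section{Finite-Buffer Policies for the CRN}
In this section, we give one policy for each term of the minimum in Theorem 1.

\subsection{Random Schedules and Forwarding Rules}
Let $0<\epsilon<1$ and $(a+\epsilon,\mathbf r)\in\Lambda$, and put $\lambda\triangleq a+\epsilon\le1$. Remove all cycles from the corresponding PU flow $f$, and thin the random schedule so that link $e$ appears with probability exactly $f_e$. Then
\begin{equation}\label{eq:mass}
\sum_ef_e\le H,\qquad\pi_v\triangleq\sum_{e\ni v}f_e\le1.
\end{equation}
Both policies draw this schedule independently in each slot, so they attain the SU rates. Let $M_t$ be the matching of PU links drawn in slot $t$, and let $X_e(t)$ be the indicator of $e\in M_t$.

\textbf{1) Downhill Forwarding}:
With the convention $U_{s_P}=q$ and $U_{d_P}=0$, a link $(u,v)\in M_t$ carries a packet exactly when $U_u>U_v$.

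\textbf{2) Frame Forwarding}:
Draw the schedules for a long frame in advance and form the time-expanded network \cite{FF}. It has nodes $s_P$, $d_P$, and $(v,t)$ for each relay $v$ and slot $t$. There is an arc of capacity $q$ from $(v,t)$ to $(v,t+1)$, and an arc of capacity one at time $t$ for each link of $M_t$. Route an integral maximum flow. Since $M_t$ is a matching, no packet makes two hops in a slot. The relays are empty at both ends of the frame.

Both policies have buffer size $q$. The first is analyzed by the usual quadratic drift argument, as in \cite{LMS}\cite{XE}, which we include for completeness.

\begin{proposition}
Downhill forwarding with $q=\lceil H/\epsilon\rceil$ attains $(a,\mathbf r)$.
\end{proposition}
\begin{proof}
Let $\Phi$ equal $\frac12\sum_{v\in\mathcal S}U_v^2$ minus $q$ times the number of packets that have left $s_P$. A scheduled link $(u,v)$ increases $\Phi$ by at most $1-(U_u-U_v)$, whether or not it transmits. By flow conservation and (\ref{eq:mass}), the expected increase per slot is at most $H-q\lambda$. The backlogs are bounded, so the throughput is at least $\lambda-H/q\ge a$.
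\end{proof}

The second policy gives our main upper bound.

\begin{theorem}
Let $N\ge2$, $H\ge2$ and $0<\epsilon<1$. With long enough frames, frame forwarding attains $(a,\mathbf r)$ for some
\[
q=O\big(\epsilon^{-1}\sqrt{\ln N}\,\ln^3(H/\epsilon)\big).
\]
\end{theorem}

\emph{Remark 4 (Tightness)}: In the range of Theorem 1, Proposition 2 and Theorem 3 determine $q^*$ up to a factor $O(\ln^3(H/\epsilon))$. If also $\ln N\ge H^2$, then $q^*=\Theta(H/\epsilon)$. For fixed $\epsilon\le\epsilon_0$ and $\sqrt{\ln N}\le H\le(\ln N)^{O(1)}$, the requirement is $\sqrt{\ln N}$ up to a factor $O((\ln\ln N)^3)$.

\emph{Remark 5 (Arbitrary Depth)}: Taking $H=N+1$ replaces the factor $N$ in the buffer size of \cite{XE} by $O(\ln^{3.5}(N/\epsilon))$. At PU rates bounded away from zero, Little's law then gives delay $O(N\ln^{3.5}(N/\epsilon)/\epsilon)$. Hence Theorem 2 is tight up to a polylogarithmic factor.

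\emph{Remark 6 (Information Used)}: Unlike the algorithm of \cite{XE}, both policies are given a suitable distribution of schedules. Theorem 3 concerns storage only, and makes no claim about complexity or distributed operation.

We prove Theorem 3 in the next subsection.

\subsection{Proof of Theorem 3}
Put $\delta\triangleq\epsilon/4$ and $\ell\triangleq\lceil\log_2(100H/\delta)\rceil$, so that $2^{-\ell}H\le\delta/100$. Vectors are indexed by the relays together with $s_P$ and $d_P$. For $e=(u,v)$, let $\partial_e$ equal $1$ at $v$, $-1$ at $u$, and $0$ elsewhere.

Lemma 2 cancels the fluctuations of a random schedule by a small correction to the mean link rates, up to a bounded backlog and a small error.

\begin{lemma}
There is a number $q_0=O(\ell^2\sqrt{\ln N}/\delta)$ with the following property. For any $T$ and any deterministic $x_e(t)\in[-1,1]$, $1\le t\le T$, there are numbers $x'_e(t)\in[-\delta,\delta]$ and vectors $V(t),\eta(t)$, all functions of $M_1,\dots,M_T$, such that
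\begin{multline*}
\sum_e\big((X_e(t)-f_e)x_e(t)+f_ex'_e(t)\big)\partial_e\\
=V(t)-V(t-1)+\eta(t),
\end{multline*}
where $\|V(t)\|_\infty\le q_0$ for $0\le t\le T$ and $\E\sum_t\|\eta(t)\|_1\le\delta T/3$.
\end{lemma}

The entropy estimate in Step 2 below is of the kind used to prove localization of electrical flows in \cite{GNS}, which sharpens \cite{SRS}.

\begin{proof}
\emph{Step 1: Diffusion within color classes.}
Let $\alpha\triangleq\delta^2/(36\ell)$. A \emph{coloring} assigns to each pair $(e,t)$ a color in $\{0,\dots,\ell\}$. Fix a coloring and one color, and let $A_t$ be the links of that color at time $t$. Define
\begin{align*}
\Delta_t&\triangleq\sum_{e\in A_t}f_e\partial_e\partial_e^{\top},\qquad P_t\triangleq I-\alpha\Delta_t,\\
\xi_t&\triangleq\sum_{e\in A_t}(X_e(t)-f_e)x_e(t)\partial_e.
\end{align*}
By (\ref{eq:mass}), $P_t$ is symmetric and stochastic, and $0\preceq\alpha\Delta_t\preceq I$. The $\xi_t$ are independent and centered. Since $M_t$ is a matching, $\|\xi_t\|_\infty\le2$ and $\E\|\xi_t\|_2^2\le2\sum_{e\in A_t}f_e$.

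Let $Y(0)=0$ and $Y(t)=P_tY(t-1)+\xi_t$. For $e\in A_t$, put $\psi_e(t)\triangleq-\alpha\langle\partial_e,Y(t-1)\rangle$. Then
\begin{equation}\label{eq:Y}
Y(t)-Y(t-1)=\xi_t+\sum_{e\in A_t}f_e\psi_e(t)\partial_e.
\end{equation}
We have $\|P_ty\|_2^2\le\|y\|_2^2-\alpha y^{\top}\Delta_ty$ for every $y$. Summing the increments of $\E\|Y(t)\|_2^2$ therefore gives
\begin{equation}\label{eq:energy}
\sum_t\sum_{e\in A_t}f_e\,\E\psi_e(t)^2\le2\alpha\sum_t\sum_{e\in A_t}f_e.
\end{equation}

\emph{Step 2: Variance at a node.}
Fix a node $w$ and a time $t_0$. Let $p_{t_0}$ be the unit mass at $w$, and let $p_{t-1}=P_tp_t$. These are deterministic probability vectors, and $Y_w(t_0)=\sum_{t\le t_0}\langle p_t,\xi_t\rangle$.

For $e=(u,v)$, put
\[
I_e(t)\triangleq\frac{(p_t(u)-p_t(v))^2}{p_t(u)+p_t(v)},
\]
with $0/0=0$. Over a matching, the denominators sum to at most one. By the Cauchy--Schwarz inequality,
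\begin{align*}
\E\langle p_t,\xi_t\rangle^2&\le\E\Big(\sum_{e\in M_t\cap A_t}|\langle\partial_e,p_t\rangle|\Big)^2\\
&\le\sum_{e\in A_t}f_eI_e(t).
\end{align*}

Let $\mathcal H(p)\triangleq-\sum_vp(v)\ln p(v)$. The matrix $P_t$ is the expectation of the map that, for each $(u,v)\in M_t\cap A_t$, moves $p(u)$ and $p(v)$ toward each other by a fraction $\alpha$ of their difference. Between these two values, the second derivative of $z\ln z$ is at least $1/(p(u)+p(v))$. Each such pair therefore raises the entropy of $p_t$ by at least $\alpha(1-\alpha)I_e(t)$. Concavity of $\mathcal H$ now gives
\[
\mathcal H(p_{t-1})-\mathcal H(p_t)\ge\frac\alpha2\sum_{e\in A_t}f_eI_e(t).
\]
The entropy lies in $[0,\ln(N+2)]$, so for every coloring and color,
\begin{equation}\label{eq:var}
\E Y_w(t_0)^2\le2\ln(N+2)/\alpha.
\end{equation}

\emph{Step 3: Variance on a link.}
The bound (\ref{eq:energy}) holds only on average over links. We make it nearly uniform by mixing colorings. For a distribution $\nu$ on colorings, let $s_{e,t}$ be the $\nu$-average of $\E\psi_e(t)^2/\alpha$.

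Given weights $w_{e,t}\in[0,1]$, use color $i\in\{1,\dots,\ell\}$ where $2^{-i}<w_{e,t}\le2^{1-i}$, and color $0$ elsewhere. For this single coloring, applying (\ref{eq:energy}) to each color gives
\[
\sum_{e,t}f_ew_{e,t}(s_{e,t}-4)\le2^{1-\ell}HT.
\]
The left side is bilinear in $w$ and $\nu$. By the minimax theorem, one distribution $\nu$ satisfies the inequality for all $w$. Fix it, and call $(e,t)$ \emph{bad} if $s_{e,t}>5$. Taking $w$ to be the indicator of the bad pairs yields
\begin{equation}\label{eq:bad}
\sum_{(e,t)\ \mathrm{bad}}f_es_{e,t}\le10\cdot2^{-\ell}HT.
\end{equation}
Let $\phi_e(t)$ be the $\nu$-average of $\psi_e(t)$, so that $\E\phi_e(t)^2\le\alpha s_{e,t}$. Let $W(t)$ be the $\nu$-average of the sum of $Y(t)$ over all colors.

\emph{Step 4: Truncation.}
Suppose $Z$ is a sum of independent centered terms, each bounded by $B$, with variance at most $\sigma^2$. Bernstein's inequality gives
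\[
\Pb\{|Z|>2\sigma\sqrt\ell+2B\ell\}\le2e^{-2\ell}\le4^{-\ell}.
\]
If $(e,t)$ is not bad, this applies to $\phi_e(t)$ with $\sigma^2=5\alpha$ and $B=4\alpha$. By the choice of $\alpha$, we get $\Pb\{|\phi_e(t)|>\delta\}\le4^{-\ell}$. By (\ref{eq:var}), it also applies to $W_v(t)$ with
\[
\sigma=(\ell+1)\sqrt{2\ln(N+2)/\alpha},\qquad B=2(\ell+1).
\]
Hence $\Pb\{|W_v(t)|>q_0-3\}\le4^{-\ell}$ for a $q_0$ of the stated order.

Set $x'_e(t)\triangleq[\phi_e(t)]_\delta$ and $V_v(t)\triangleq[W_v(t)]_{q_0}$. Let $R(t)$ be the left side of the identity in the lemma, which now defines $\eta(t)$. By (\ref{eq:Y}), $W(t)-W(t-1)=R(t)+\rho(t)$, where
\[
\rho(t)\triangleq\sum_ef_e\big(\phi_e(t)-x'_e(t)\big)\partial_e.
\]
By the Cauchy--Schwarz inequality, $\E|\phi_e(t)-x'_e(t)|$ is at most $2^{-\ell}$ if $(e,t)$ is not bad, and at most $s_{e,t}$ if it is. Thus (\ref{eq:mass}) and (\ref{eq:bad}) give $\E\sum_t\|\rho(t)\|_1\le22\cdot2^{-\ell}HT$.

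Next, $|R_v(t)|\le\sum_{e\ni v}X_e(t)+2\pi_v$. This bound is at most $3$, has mean $3\pi_v$, and is independent of $W(t-1)$. Truncation is monotone and $1$-Lipschitz, so
\[
|\eta_v(t)|\le|\rho_v(t)|+|R_v(t)|\,\mathbf1_{\{|W_v(t-1)|>q_0-3\}}.
\]
Since $\sum_v\pi_v\le2H$, we conclude that
\[
\E\sum_t\|\eta(t)\|_1\le(22\cdot2^{-\ell}+6\cdot4^{-\ell})HT\le\delta T/3.
\]
\end{proof}

The correction $x'$ acts on the mean rates $f_e$, but packets can move only over scheduled links. Carrying it out on those links creates new fluctuations, which are smaller by a factor $\delta$. We therefore apply Lemma 2 repeatedly, each time with independent schedules.

Take a frame of $\ell T$ slots and divide it into $T$ groups of $\ell$ consecutive slots. Label the slots $(\tau,j)$, where $\tau$ is the group and $j\in\mathbb Z_\ell$ is the \emph{phase}.

For each $j$, start with $x^{j,0}\equiv1$. For $i=0,\dots,\ell-1$, apply Lemma 2 to $\delta^{-i}x^{j,i}$ and the schedules of phase $j+i$, and let $x^{j,i+1}$ be $\delta^i$ times the resulting correction. By induction, $|x^{j,i}|\le\delta^i$, and $x^{j,i}$ depends only on the phases $j,\dots,j+i-1$. The lemma thus applies conditionally on those phases.

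Multiply each identity by $\delta^i$ and sum over $i$ and $j$. The terms containing $f_e$ telescope, leaving
\begin{multline}\label{eq:group}
\sum_j\sum_eX_e(\tau,j)u_e(\tau,j)\partial_e\\
=\ell\sum_ef_e\partial_e+V(\tau)-V(\tau-1)+\eta(\tau).
\end{multline}
Here $u_e(\tau,j)\triangleq\sum_{i=0}^{\ell-1}x_e^{j-i,i}(\tau)$ lies in $[1-2\delta,1+2\delta]$, and $\|V(\tau)\|_\infty\le2\ell q_0$. The error $\eta$ includes the remainder $-\sum_{j,e}f_ex_e^{j,\ell}\partial_e$, and satisfies
\[
\E\sum_\tau\|\eta(\tau)\|_1\le\ell T\big(2\delta/3+2H\delta^\ell\big)\le\delta\ell T.
\]

We now return to single slots $t=1,\dots,\ell T$. Assign the error of each group to its last slot, and interpolate $V$ within the group by partial sums. Then (\ref{eq:group}) becomes
\begin{equation}\label{eq:slot}
\sum_{e\in M_t}u_e(t)\partial_e=\sum_ef_e\partial_e+\hat V(t)-\hat V(t-1)+\hat\eta(t),
\end{equation}
with $\|\hat V(t)\|_\infty\le2\ell q_0+3\ell$ and the same total error. Set $q\triangleq\lceil4\ell q_0+6\ell\rceil$, which has the order stated in Theorem 3.

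A cut of the time-expanded network is a sequence of node sets $S_t$, each containing $s_P$ but not $d_P$. Its capacity is $C+qJ$. Here $C$ counts the pairs $(e,t)$ such that $e\in M_t$ leaves $S_t$, and $J\triangleq\sum_{t<\ell T}|S_t\setminus S_{t+1}|$.

Take the inner product of (\ref{eq:slot}) with $-\mathbf1_{S_t}$ and sum over $t$. The left side is at most $(1+2\delta)C$, since $0\le u_e(t)\le1+2\delta$. The flow $f$ contributes $\lambda\ell T$. For each node, the increments of $\hat V$ telescope over each maximal time interval that the node spends in $S_t$, to a value at most $q$ in magnitude. There are at most $J+N+1$ such intervals. Every cut therefore satisfies
\[
(1+2\delta)(C+qJ)\ge\lambda\ell T-q(N+1)-\sum_t\|\hat\eta(t)\|_1.
\]
The right side does not depend on the cut. By the integral max-flow min-cut theorem, the expected throughput of frame forwarding is at least
\[
\frac{\lambda-\delta}{1+2\delta}-\frac{q(N+1)}{\ell T}\ge\lambda-3\delta-\frac{q(N+1)}{\ell T}.
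\]
Since $q$ does not depend on $T$, this is at least $\lambda-4\delta=a$ for large $T$. This proves Theorem 3.

\section{Conclusions and Future Works}
For small $\epsilon$, $H\ge4$ and $N\ge\epsilon^{-12}$, meeting all SU rates while losing at most $\epsilon$ of the PU rate takes worst-case buffers of size $\min\{H,\sqrt{\ln N}\}/\epsilon$, up to a factor $O(\ln^3(H/\epsilon))$. The factor $N$ in \cite{XE} can thus be reduced to a polylogarithm, but it cannot be removed.

When $H/\epsilon$ is polynomial in $N$, our bounds do not determine the exponent of $\ln N$. It also remains open whether the upper bound can be reached without knowing a distribution of schedules in advance, and whether the lower bounds persist for geometric conflict graphs.

\begin{thebibliography}{99}
\bibitem{FF} L.~R. Ford and D.~R. Fulkerson. \emph{Flows in Networks}. Princeton University Press, 1962.
\bibitem{GNT} L.~Georgiadis, M.~J. Neely, and L.~Tassiulas. Resource allocation and cross-layer control in wireless networks. \emph{Foundations and Trends in Networking}, 1(1), 2006.
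\bibitem{GLS} P.~Giaccone, E.~Leonardi, and D.~Shah. Throughput region of finite-buffered networks. \emph{IEEE Trans. Parallel and Distributed Systems}, 18(2), 2007.
\bibitem{GNS} O.~Gurel-Gurevich, A.~Nachmias, and S.~Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.
\bibitem{JM} N.~Jones and E.~Modiano. Scheduling in multi-hop wireless networks with deadlines. arXiv:2604.17493, 2026.
\bibitem{Kashin} B.~S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41(2), 1977.
\bibitem{LMS} L.~B. Le, E.~Modiano, and N.~B. Shroff. Optimal control of wireless networks with finite buffers. In \emph{Proc. IEEE INFOCOM}, 2010.
\bibitem{Martin} J.~B. Martin. Large tandem queueing networks with blocking. \emph{Queueing Systems}, 41, 2002.
\bibitem{MPR} A.~Miller, B.~Patt-Shamir, and W.~Rosenbaum. With great speed come small buffers: Space-bandwidth tradeoffs for routing. arXiv:1902.08069, 2019.
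\bibitem{SRS} A.~Schild, S.~Rao, and N.~Srivastava. Localization of electrical flows. In \emph{Proc. ACM-SIAM SODA}, 2018.
\bibitem{STT} D.~Shah, D.~N.~C. Tse, and J.~N. Tsitsiklis. Hardness of low delay network scheduling. \emph{IEEE Trans. Information Theory}, 57(12), 2011.
\bibitem{SN} S.~Supittayapornpong and M.~J. Neely. Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers. arXiv:1501.03457, 2015.
\bibitem{TE} L.~Tassiulas and A.~Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. \emph{IEEE Trans. Automatic Control}, 37(12), 1992.
\bibitem{XE} D.~Xue and E.~Ekici. Cross-layer scheduling for cooperative multi-hop cognitive radio networks. arXiv:1106.0735, 2011.
\end{thebibliography}

\end{document}
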